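\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\df}{def}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Lap}{\mathfrak{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{The limits of the sectorial Laplace--Carleson embedding theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Laplace--Carleson embeddings $L^p_w(0,\infty)\to L^q(\Cp,\mu)$, where $1<p\le q<\infty$, for all weights $w$ that make the Laplace integral absolutely convergent on $\Cp$. For sectorial measures, boundedness can be described by a box condition if and only if the primitive of $w^{1-p'}$ is doubling. Even the reproducing kernel thesis can fail on a sector, for a weight that exceeds a power weight by an arbitrarily slowly growing factor. If $p\le2$ and the factor is at most $H$, the worst constant in the thesis has exact order $(\log H)^{1/(pq)}$. We also give a geometric description of the Borel sets on which the thesis holds for every weight.
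\end{abstract}

\section{Introduction}

Let $1<p\le q<\infty$. For a measure carried by a sector, boundedness of the Laplace transform from $L^p(0,\infty)$ to $L^q(\Cp,\mu)$ is decided by a single box condition \cite{jacob2013}. Kucik \cite{kucik} extended this to power weights, and so characterised weighted admissibility for parabolic diagonal systems. For general weights he obtained a necessary condition and some sufficient conditions, which do not match. Our aim is to find out how far the sectorial theorem can be extended.

That theorem makes three assertions: a box condition suffices, only the real parts of the eigenvalues matter, and it is enough to test on reproducing kernels (or their $L^p$ analogues). We determine exactly the weights for which the first assertion survives, and those for which the second does. We show that the third breaks down arbitrarily close to every power weight $t^\alpha$ with $\alpha<p-1$, at a logarithmic rate which is sharp for $p\le 2$. So for general weights sectoriality is the wrong assumption on the spectrum. The right one is the absence of long vertical \emph{columns} near the boundary or at large scales. It is satisfied by Lipschitz graphs over the real axis, and it is both necessary and sufficient.

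Section \ref{sec:adm} contains the definitions and earlier results. In Section \ref{sec:upper} we prove an estimate of the embedding norm that is valid for every weight and every measure. Section \ref{sec:sets} gives examples showing that this estimate is sharp, and describes the sets on which testing always suffices (Theorems \ref{thm:columns} and \ref{thm:sets}). Sectors are treated in Section \ref{sec:sectors}, where Theorems \ref{thm:real} and \ref{thm:box} identify the two classes of weights and Theorem \ref{thm:log} gives the main counterexample. Two short examples close the paper.

\section{Weighted admissibility and the reproducing kernel thesis}
\label{sec:adm}

Throughout, $1<p\le q<\infty$, a prime denotes the conjugate index, and
\[
r:=\min\{p,2\}.
\]
A \emph{weight} is a measurable function $w:(0,\infty)\to(0,\infty)$ such that, with $d\sigma:=w^{1-p'}dt$, the integral
\[
Z(s):=\int_0^\infty e^{-st}\,d\sigma(t)
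\]
converges absolutely on $\Cp=\{\re s>0\}$. Equivalently, $\Lap u(z)=\int_0^\infty e^{-zt}u(t)\,dt$ converges absolutely on $\Cp$ for every $u\in L^p_w=L^p((0,\infty),w\,dt)$. We put $W(t):=\sigma((0,t))$. The letter $\mu$ denotes a positive Borel measure on $\Cp$, and $\|\mu\|$ its total mass. Constants implied by $\lesssim$ depend only on $p$ and $q$, and in Section \ref{sec:sectors} also on $\theta$ and $\alpha$.

Suppose that $A$ is diagonal on $\ell^q$, with eigenvalues $\lambda_k$ in the open left half-plane, and that the control operator $B$ is given by a sequence $(b_k)$. Then $B$ is called \emph{$L^p_w$-admissible} if $u\mapsto\int_0^\infty e^{tA}Bu(t)\,dt$ is bounded from $L^p_w$ to $\ell^q$. The $k$-th coordinate of this integral is $b_k\Lap u(-\lambda_k)$. Admissibility therefore means that $\Lap:L^p_w\to L^q(\Cp,\mu)$ is bounded for $\mu=\sum|b_k|^q\delta_{-\lambda_k}$ (see \cite{jacob2014} and Theorem 1 in \cite{kucik}).

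For $0<\theta<\pi/2$ and $x>0$ let
\[
S(\theta):=\{z\in\Cp:|\arg z|<\theta\},\qquad \Delta_x:=\{z\in S(\theta):\re z\le x\}.
\]

\begin{theorem}[Theorem 6 in \cite{kucik}]
\label{thm:kucik}
Let $\alpha<p-1$, let $\gamma=1-\alpha/(p-1)$, and let $\mu$ be carried by $S(\theta)$. Then $\Lap:L^p_{t^\alpha}\to L^q(\Cp,\mu)$ is bounded if and only if $\sup_{x>0}x^{-q\gamma/p'}\mu(\Delta_x)<\infty$.
\end{theorem}

The case $\alpha=0$ is Theorem 3.3 in \cite{jacob2013}; see also \cite{haak2010}. On the real axis, Bloom \cite{bloom} characterised the two-weight inequality for $\Lap$ when one of the weights is doubling, and further cases are treated in \cite{rako}. For power weights and $p=q=2$, a resolvent test decides admissibility for normal analytic semigroups \cite{haak2005}, while Wynn \cite{wynn} showed that it can fail for normal semigroups which are not analytic. Unweighted results without a sector condition can be found in \cite{jacob2013} and \cite{rydhe}. Our proofs do not depend on any of these results.

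The substitution $u=fw^{1-p'}$ identifies $L^p_w$ with $L^p(\sigma)$. We define the \emph{embedding constant} and the \emph{testing constant} by
\[
\cE(\sigma,\mu):=\sup_{f\ne0}\frac{\|\Lap(f\sigma)\|_{L^q(\mu)}}{\|f\|_{L^p(\sigma)}},
\qquad
\cT(\sigma,\mu):=\sup_{a\in\Cp}\frac{\|Z(\cdot+a)\|_{L^q(\mu)}}{Z(p\re a)^{1/p}}.
\]
The second is the first restricted to $f(t)=e^{-at}$. These functions are the extremals for point evaluations, and for $p=2$ they give the reproducing kernels of $\Lap(L^2_w)$. For $w=1$ and $p=q=2$, finiteness of $\cT$ is Weiss's resolvent condition.

\begin{definition}
For a non-empty Borel set $\Omega\subset\Cp$, let $K(w,\Omega)\in[1,\infty]$ be the least constant such that $\cE(\sigma,\mu)\le K(w,\Omega)\cT(\sigma,\mu)$ for all $\mu$ carried by $\Omega$. The \emph{reproducing kernel thesis} holds for $w$ on $\Omega$ if $K(w,\Omega)<\infty$.
\end{definition}

The necessity part of Theorem \ref{thm:kucik} is proved in \cite{kucik} with these test functions, so $K(t^\alpha,S(\theta))<\infty$. By the following standard lemma, applied to $\cT^q$ and $\cE^q$, the thesis fails exactly when some $\mu$ carried by $\Omega$ has $\cT<\infty=\cE$.

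\begin{lemma}
\label{lem:uniform}
Let $\mathcal X,\mathcal Y$ be positively homogeneous $[0,\infty]$-valued functionals on the measures carried by $\Omega$, with $\mathcal X$ countably subadditive and $\mathcal Y$ increasing. If $\mathcal X(\mu)<\infty$ implies $\mathcal Y(\mu)<\infty$, then $\mathcal Y\le C\mathcal X$ for some $C$.
\end{lemma}

\begin{proof}
Otherwise there are $\mu_k$ with $\mathcal X(\mu_k)\le2^{-k}$ and $\mathcal Y(\mu_k)\ge k$, and their sum contradicts the hypothesis.
\end{proof}

\section{An embedding estimate for arbitrary weights}
\label{sec:upper}

Fix a weight. For $s>0$ put
\[
\psi(s):=\log Z(s),\qquad m(s):=-\psi'(s),\qquad \pi_s(t):=\frac{e^{-st}}{Z(s)},\qquad dP_s:=\pi_s\,d\sigma .
\]
Thus $P_s$ is a probability measure with mean $m(s)$. We write $\widehat P_s(y)=\int e^{-iyt}\,dP_s(t)$. The function $\psi$ is convex and decreases to $-\infty$. Also $\psi(s)/s\to0$ as $s\to\infty$, because $Z(s)\ge e^{-st}W(t)$ for every $t>0$.

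\begin{definition}
For $I=[s_0,s_1]\subset(0,\infty)$, let $\ell_I$ be the affine function equal to $\psi$ at $s_0$ and $s_1$, and let $\df I:=\max_I(\ell_I-\psi)$. We call $I$ a \emph{cell} if $\df I\le1$, and a \emph{full cell} if $\df I=1$. We put $\Sigma_I:=\{z:p'\re z\in I\}$ and
\[
\cB(\sigma,\mu):=\sup_{I\text{ a cell}}\left(\int_{\Sigma_I}Z(p'\re z)^{q/p'}\,d\mu(z)\right)^{1/q}.
\]
\end{definition}

The defect $\df I$ is continuous in the endpoints, and
\begin{equation}
\label{eq:defect}
\df I\le|I|\,\bigl(m(s_0)-m(s_1)\bigr).
\end{equation}
If $s_0$ is fixed and $s_1\to\infty$, then the slope of $\ell_I$ tends to $0$, so $\df I\to\infty$. Hence every cell extends to the right to a full cell. By \eqref{eq:defect}, every compact subset of $(0,\infty)$ is covered by finitely many consecutive full cells.

\begin{lemma}
\label{lem:decay}
Let $I_k=[s_k,s_{k+1}]$, $0\le k<n$, be consecutive full cells. For $0\le j\le n$, let $U_j$ be the set of $t>0$ for which $j$ is the least index maximising $\pi_{s_j}(t)$. If $s$ is the endpoint of $I_k$ nearest to $s_j$, then
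\[
\max_{u\in I_k}\pi_u\le e\,\pi_s\qquad\text{and}\qquad \pi_s\le e^{2-|j-k|}\pi_{s_j}\qquad\text{on }U_j .
\]
\end{lemma}

\begin{proof}
Fix $t\in U_j$. The function $\phi(u)=-\log\pi_u(t)=ut+\psi(u)$ is convex and has the same defects as $\psi$. Its values at the points $s_i$ increase as $i$ moves away from $j$. On $I_k$ it is at least its chord minus $1$, and so at least $\phi(s)-1$. This is the first inequality. On each $I_i$ not containing $s_j$ the function $\phi$ is monotone, so its values at the two endpoints differ by at least $\df I_i=1$. Adding these increments gives the second.
\end{proof}

The next proof uses the $TT^*$ argument of Fourier restriction theory \cite{tomas} on each cell. To add up the cells without a logarithmic loss when $p\le2$, we test the part of $\mu$ over $I_k$ on kernels translated towards $s_j$.

\begin{theorem}
\label{thm:upper}
For every weight and every $\mu$,
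\[
\cE\lesssim\cB^{1/r}\,\cT^{1-1/r}\qquad\text{and}\qquad\cE\lesssim\cB .
\]
\end{theorem}

\begin{proof}
We may assume that $\cB<\infty$ and, by monotone convergence, that $\mu$ is finite and compactly supported. Then $\cT\le\cE<\infty$, so the second estimate follows from the first.

Choose $I_k$ and $U_j$ as in Lemma \ref{lem:decay}, so that $\mu$ is the sum of its restrictions $\mu_k$ to the strips $\{s_k\le p'\re z<s_{k+1}\}$. For $g\in L^{q'}(\mu)$ put
\[
G_k(t):=\int g(z)e^{-zt}\,d\mu_k(z),\qquad g_k:=\|g\|_{L^{q'}(\mu_k)}.
\]
We shall show that, for some $c=c(p)>0$,
\begin{equation}
\label{eq:offdiag}
\|G_k\|_{L^{p'}(U_j,\sigma)}\lesssim e^{-c|j-k|}\,\cB^{1/r}\cT^{1-1/r}g_k .
\end{equation}
Young's inequality for sequences then bounds $\|\sum_kG_k\|_{L^{p'}(\sigma)}$ by a multiple of $\cB^{1/r}\cT^{1-1/r}\|(g_k)\|_{\ell^{p'}}$. Since $q'\le p'$, the last norm is at most $\|g\|_{L^{q'}(\mu)}$, and the theorem follows by duality.

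H\"older's inequality gives $\int|g(z)|Z(p'\re z)^{1/p'}d\mu_k\le\cB g_k$, and hence
\begin{equation}
\label{eq:pointwise}
|G_k|\le\cB g_k\max_{u\in I_k}\pi_u^{1/p'} .
\end{equation}
Given $s,v>0$, define
\[
h:=\frac vp-\frac s{p'},\qquad L(u):=v+(p-1)(u-s),\qquad
\Lambda(u):=\frac{\psi(L(u))}{p}-\frac{\psi(u)}{p'},
\]
and suppose that $L>0$ on $I_k$. The point $a=\bar\zeta+h$ satisfies $p\re a=L(p'\re\zeta)$, so
\begin{align*}
\int|G_k|^2e^{-ht}\,d\sigma
&=\iint g(z)\overline{g(\zeta)}\,Z(z+\bar\zeta+h)\,d\mu_k(z)\,d\mu_k(\zeta)\\
&\le\cT g_k\int|g(\zeta)|\,Z\bigl(L(p'\re\zeta)\bigr)^{1/p}\,d\mu_k(\zeta)
\le\cT\cB g_k^2\max_{I_k}e^{\Lambda}.
\end{align*}
In other words,
\begin{equation}
\label{eq:energy}
\int|G_k|^2\,\pi_v^{1/p}\pi_s^{-1/p'}\,d\sigma\le\cT\cB g_k^2\max_{u\in I_k}e^{\Lambda(u)-\Lambda(s)} .
\end{equation}

Let $p\le2$. Take $v=s_j$, and let $s$ be the endpoint of $I_k$ nearest to $v$. Note that $p'\Lambda'(u)=\psi'(L(u))-\psi'(u)$. If $j\le k$, then $v\le L(u)\le u$ on $I_k$, so $\Lambda$ decreases there. If $j>k$, then $L(u)\ge u$ on $I_k$, so $\Lambda$ increases. In both cases $L>0$ on $I_k$ and the maximum in \eqref{eq:energy} is $1$. As $1-2/p'=1/p-1/p'$, Lemma \ref{lem:decay} and \eqref{eq:pointwise} give, on $U_j$,
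\[
|G_k|^{p'-2}\lesssim(\cB g_k)^{p'-2}\pi_s^{1/p-1/p'}
\lesssim e^{-|j-k|/p}(\cB g_k)^{p'-2}\pi_v^{1/p}\pi_s^{-1/p'} .
\]
Multiplying by $|G_k|^2$ and using \eqref{eq:energy}, we obtain \eqref{eq:offdiag}.

Let $p>2$. Divide $I_k$ into $\lceil p\rceil$ equal intervals $J$, and split $\mu_k$ and $G_k=\sum G_J$ accordingly. Inequality \eqref{eq:energy} holds for $G_J$, with $J$ in place of $I_k$. Take for $v=s\in J$ the fixed point of the increasing affine map of $J$ onto $I_k$. Then $L(J)\subset I_k$. The function $\ell_{I_k}(L(u))/p-\ell_{I_k}(u)/p'$ is constant, so $\Lambda(u)-\Lambda(s)\le1$ on $J$. By H\"older's inequality,
\[
\int_{U_j}|G_J|^{p'}d\sigma
\le\left(\int|G_J|^2\pi_s^{1-2/p'}d\sigma\right)^{p'/2}P_s(U_j)^{1-p'/2}
\lesssim(\cT\cB g_k^2)^{p'/2}P_s(U_j)^{1-p'/2}.
\]
Lemma \ref{lem:decay} gives $P_s(U_j)\lesssim e^{-|j-k|}$, and \eqref{eq:offdiag} follows again.
\end{proof}

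\begin{prop}
\label{prop:cover}
Suppose that, for every full cell $I$, the imaginary parts of the points of $\Omega\cap\Sigma_I$ can be covered by $n$ intervals of length $|I|$. Then $\cB\lesssim n^{1/q}\cT$ for all $\mu$ carried by $\Omega$, and $K(w,\Omega)\lesssim n^{1/(rq)}$.
\end{prop}

\begin{proof}
Let $v$ be the midpoint of a cell $I$, and for $z\in\Sigma_I$ put $u_z:=\re z+v/p$. This is a convex combination of $p'\re z$ and $v$, at distance at least $d:=|I|/(2p)$ from the endpoints of $I$. Since $\ell_I-1\le\psi\le\ell_I$ on $I$,
\[
Z(u_z)\ge e^{-1}Z(p'\re z)^{1/p'}Z(v)^{1/p}.
\]
Testing with $a=v/p-i\eta$ therefore gives, for any $\mu$,
\begin{equation}
\label{eq:test}
\int_{\Sigma_I}\bigl|\widehat P_{u_z}(\im z-\eta)\bigr|^q\,Z(p'\re z)^{q/p'}\,d\mu(z)\le(e\cT)^q\qquad(\eta\in\mathbb R).
\end{equation}
Let $-t_0$ be the slope of $\ell_I$, and write $u=u_z$. Then
\[
\int e^{\mp d(t-t_0)}\,dP_u=\exp\bigl(\psi(u\pm d)-\psi(u)\pm t_0d\bigr)\le e .
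\]
As $\cosh x\ge1+x^2/2$, it follows that $\frac12\int(t-t_0)^2dP_u\le(e-1)/d^2$. So
\[
|\widehat P_u(y)|\ge\int\cos\bigl(y(t-t_0)\bigr)\,dP_u\ge\tfrac12\qquad(|y|\le d/2).
\]
Adding \eqref{eq:test} for $O(n)$ values of $\eta$ gives $\cB^q\lesssim n\cT^q$. Now apply Theorem \ref{thm:upper}.
\end{proof}

\section{Embeddings for measures on a prescribed set}
\label{sec:sets}

\begin{definition}
A \emph{column of step $d>0$} is a finite set $\{z_1,\dots,z_n\}\subset\Cp$ with
\[
|\re(z_i-z_j)|\le d\le|\im(z_i-z_j)|\qquad(i\ne j).
\]
Let $N(\Omega)$ be the supremum of the cardinalities of columns in $\Omega$. For $R>0$, let $N_R(\Omega)$ be the same supremum over those columns which have a step $d\ge R$ or lie in $\{\re z\le1/R\}$.
\end{definition}

For example, the graph $\{x+i\phi(x):x>0\}$ of an $L$-Lipschitz function has $N\le L+1$, whereas $N_R(S(\theta))=\infty$ for all $R$.

In the constructions we also use $\cE$ and $\cT$ for measures $\sigma$ whose densities vanish somewhere. We need five elementary facts.
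\begin{itemize}
\item[(F1)] $\cE$ and $\cT$ are homogeneous of degree $1/p'$ in $\sigma$.
\item[(F2)] $\cE$ increases with $\sigma$, since $\|f\phi\|_{L^p(\sigma)}\le\|f\|_{L^p(\phi\sigma)}$ for $0\le\phi\le1$.
\item[(F3)] $\cT(\sum\sigma_j,\mu)\le\sum\cT(\sigma_j,\mu)$, since the denominator in $\cT$ increases with $\sigma$.
\item[(F4)] If $\mu$ is carried by $\{\re z\ge x\}$, then $\cT\le\cE\le\|\mu\|^{1/q}Z(p'x)^{1/p'}$.
\item[(F5)] Let $x,d\ge0$ and $\sigma\ge e^{p'xt}\lambda$, where $\lambda\ge0$ is carried by $\{|t-t_0|\le l\}$. If $\mu$ is carried by $\{x\le\re z\le x+d,\ |\im z|\le1/l\}$, then
\[
\cE(\sigma,\mu)\ge\tfrac12e^{-d(t_0+l)}\|\lambda\|^{1/p'}\|\mu\|^{1/q}.
\]
\end{itemize}
For (F5), reduce to $\sigma=e^{p'xt}\lambda$ and take $f=e^{-(p'-1)xt}$. Then $\|f\|_{L^p(\sigma)}^p=\|\lambda\|$ and $\Lap(f\sigma)(z)=\int e^{-(z-x)t}d\lambda$, and the phase of the integrand stays within $1$ of its value at $t_0$.

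Our examples hide a small concentrated piece inside a measure whose transform decays, an idea used by Hambrook and {\L}aba \cite{hambrook} for Fourier restriction. Here the piece must remain hidden after multiplication by any exponential, so we put it at the centre of a spline.

Let $\chi_\varepsilon$ be the uniform probability measure on $[-\varepsilon,\varepsilon]$. Let $M:=\lceil2p'\rceil$, and let $\beta$ be the $M$-fold convolution power of $\chi_1$. For a measure $\kappa$ on $[-M,M]$ write $\widetilde\kappa(\zeta)=\int e^{-\zeta\tau}d\kappa(\tau)$, so that $\widetilde\beta(\zeta)=(\sinh\zeta/\zeta)^M$. If $\zeta=\xi+b+iy$, with $0\le\xi\le1$ and $b,y\in\mathbb R$, then
\[
\left|\frac{\sinh\zeta}{\zeta}\right|\lesssim\frac{e^{|b|}}{1+|b|+|y|}\lesssim\left(\frac{\sinh pb}{pb}\right)^{1/p}(1+|y|)^{-1/p'} .
\]
Similarly $|\widetilde\chi_\varepsilon(\zeta)|\lesssim e^{|b|/2}/(1+\varepsilon|y|)$ for $\varepsilon\le1/2$, and $e^{|b|/2}\lesssim\widetilde\beta(pb)^{1/p}$. Hence
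\begin{equation}
\label{eq:spline}
\frac{|\widetilde\beta(\zeta)|}{\widetilde\beta(pb)^{1/p}}\lesssim\frac1{(1+|y|)^2},
\qquad
\frac{|\widetilde\chi_\varepsilon(\zeta)|}{\widetilde\beta(pb)^{1/p}}\lesssim\frac1{1+\varepsilon|y|}\quad(\varepsilon\le\tfrac12).
\end{equation}

For $x\ge0$ and $d>0$, let $\kappa_{x,d}$ be $e^{p'xt}$ times the image of $\kappa$ under $\tau\mapsto t=(\tau+M+1)/d$. It is carried by $[1/d,(2M+1)/d]$. For $\sigma=\kappa_{x,d}$, $z=x+(\xi+iy)d$ and $a=(p'-1)x+(b+i\eta)d$, substitution gives
\begin{equation}
\label{eq:place}
\frac{|Z(z+a)|}{Z(p\re a)^{1/p}}=e^{-(M+1)\xi}\,\frac{|\widetilde\kappa(\xi+b+i(y+\eta))|}{\widetilde\kappa(pb)^{1/p}} .
\end{equation}

\begin{lemma}
\label{lem:spike}
Let $\mu$ be the counting measure of a column $\{z_1,\dots,z_n\}$ of step $d$, and let $x=\min\re z_j$. Choose $0<\varepsilon\le1/2$ with $\varepsilon|\im z_j|\le d$ for all $j$. Then $\nu:=(\beta+n^{-1/q}\chi_\varepsilon)_{x,d}$ satisfies
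\[
\cT(\nu,\mu)\lesssim1,\qquad\cE(\nu,\mu)\gtrsim n^{1/(pq)} .
\]
\end{lemma}

\begin{proof}
Write $z_j=x+(\xi_j+iy_j)d$. Then $0\le\xi_j\le1$, and the $y_j$ are $1$-separated. By \eqref{eq:spline}, the quotient \eqref{eq:place} at $z_j$ is $\lesssim(1+|y_j+\eta|)^{-2}+n^{-1/q}$, and this sequence has bounded $\ell^q$ norm. On the other hand, (F5) with $t_0=(M+1)/d$ and $l=\varepsilon/d$ gives $\cE\gtrsim n^{-1/(p'q)}n^{1/q}=n^{1/(pq)}$.
\end{proof}

\begin{theorem}
\label{thm:columns}
For every non-empty Borel set $\Omega\subset\Cp$,
\[
N(\Omega)^{1/(pq)}\lesssim\sup_wK(w,\Omega)\lesssim N(\Omega)^{1/(rq)} .
\]
For $p\le2$ the two bounds agree. For $p>2$ and every $n$, the upper bound is attained, up to a constant, by some set with $N(\Omega)=n$.
\end{theorem}

\begin{proof}
The strip $\Sigma_I$ has width less than $|I|$. So if $d\ge|I|$, every finite subset of $\Omega\cap\Sigma_I$ with $d$-separated imaginary parts is a column of step $d$. Taking a maximal such subset with $d=|I|$, we see that Proposition \ref{prop:cover} applies with $n=2N(\Omega)$. This is the upper bound.

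The lower bound follows from Lemma \ref{lem:spike} after adding a small multiple of $e^{-t}dt$ to $\nu$. This makes the density positive and, by (F2)--(F4), preserves both estimates.

For the last statement we replace the spike by a Riesz product. Let $\varrho=\frac12n^{-1/(2q)}$, and let $L\ge\varrho^{-2}$ be a power of $2$. The Rudin--Shapiro theorem \cite{rudin} provides signs such that $|\sum_{k=1}^L\pm e^{i\pi k\tau}|\le\sqrt{2L}$ for all real $\tau$. Let $f(\tau)$ be the real part of this sum divided by $\sqrt{2L}$. Then $|f|\le1$, the Fourier coefficients of $f$ (of period $2$) have modulus at most $\varrho$, and $f^2$ has mean $1/4$. Put $k_j=3^jnL$ and
\[
\Psi(\tau):=\prod_{j=1}^n\bigl(1+2\varrho f(\tau)\cos\pi k_j\tau\bigr)
=\sum_{\epsilon\in\{0,\pm1\}^n}(\varrho f(\tau))^{\sum|\epsilon_j|}\,e^{i\pi\tau\sum\epsilon_jk_j}\ \ge0 .
\]
The numbers $\sum\epsilon_jk_j$ are $3nL$-separated, and $f$ has degree $L$. Hence
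\[
\widehat\Psi(0)=1,\qquad|\widehat\Psi(k)|\le\varrho^2\quad(k\ne0),\qquad\widehat{f\Psi}(k_j)=\varrho/4 .
\]
Let $\Omega=\{1+i\pi k_j:1\le j\le n\}$, let $\mu$ be its counting measure, and let $\kappa=(1+\Psi)\beta$. Then $\kappa\ge\beta$ and $\widetilde\kappa(\zeta)=\widetilde\beta(\zeta)+\sum_k\widehat\Psi(k)\widetilde\beta(\zeta-i\pi k)$. By \eqref{eq:spline}, the quotient \eqref{eq:place} is $\lesssim(1+|y+\eta|)^{-2}+\varrho^2$. So $\cT(\kappa_{1,1},\mu)\lesssim1$.

Since $\widetilde\beta(i\pi k)=0$ for integers $k\ne0$, the $\beta$-integral of a trigonometric polynomial of period $2$ is its mean. Thus, for $\sigma=(\Psi\beta)_{1,1}$, the function $f(t-M-1)e^{-(p'-1)t}$ has norm at most $1$ in $L^p(\sigma)$, and its transform has modulus $\varrho/4$ on $\Omega$. By (F2), $\cE(\kappa_{1,1},\mu)\ge n^{1/q}\varrho/4=n^{1/(2q)}/8$. We make the density positive as before.
\end{proof}

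In particular, the exponent $1/r$ in Theorem \ref{thm:upper} cannot be lowered. If the constant is allowed to depend on the weight, some columns become harmless.

\begin{theorem}
\label{thm:sets}
The reproducing kernel thesis holds on a non-empty Borel set $\Omega\subset\Cp$ for every weight if and only if $N_R(\Omega)<\infty$ for some $R>0$.
\end{theorem}

\begin{proof}
Let $N_R(\Omega)<\infty$, and fix a weight. By \eqref{eq:defect}, a full cell $I$ either lies in $(0,1/R]$ or has length at least $\min\{1/(2R),1/m(1/(2R))\}$. Use the covering argument of Theorem \ref{thm:columns}, with $d=|I|$ in the first case and $d=\max\{R,|I|\}$ in the second. The ratio $d/|I|$ is bounded, so Proposition \ref{prop:cover} gives $K(w,\Omega)<\infty$.

Now let $N_R(\Omega)=\infty$ for all $R$. We construct one weight, and measures $\mu_k$ on $\Omega$, with $\cE(\sigma,\mu_k)/\cT(\sigma,\mu_k)\to\infty$.

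\emph{Case 1: the set $\Omega\cap\{\re z\le d\}$ is unbounded for some $d$.} Put $\varepsilon_0=1/2$. For $k\ge1$, choose $2^k$ points of this set with $d/\varepsilon_{k-1}$-separated imaginary parts, and let $\mu_k$ be their counting measure. Then choose $0<\varepsilon_k\le\varepsilon_{k-1}$ with $\varepsilon_k|\im z|\le d$ at these points. Let
\[
\kappa=\beta+\sum_{j\ge1}2^{-j/q}\chi_{\varepsilon_j}.
\]
For $\kappa_{0,d}$ and every $k$, the quotient \eqref{eq:place} is $\lesssim(1+\varepsilon_{k-1}|y+\eta|)^{-1}+2^{-k/q}$. As $q>1$, this gives $\cT(\kappa_{0,d},\mu_k)\lesssim1$, whereas $\cE(\kappa_{0,d},\mu_k)\gtrsim2^{k/(pq)}$ by (F5). To make the density positive, add $\sum_{l\ge0}2^{-l}\beta^{(l)}$, where $\beta^{(l)}$ is the image of $\beta$ under $\tau\mapsto(\tau+M+l)/d$. Formula \eqref{eq:place}, with $M+l$ in place of $M+1$, shows that $\cT(\beta^{(l)},\mu_k)\lesssim1$. So (F1)--(F3) preserve both estimates.

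\emph{Case 2: all these sets are bounded.} At least one of the following holds.
\begin{itemize}
\item[(i)] For every $k$, there are $k$-point columns in $\Omega$ whose step $d$ and least real part $x$ are both arbitrarily large.
\item[(ii)] For every $k$, there are such columns with $d$ and $x$ both arbitrarily small.
\end{itemize}
Indeed, a column of sufficiently large step has at most one point in a given bounded set $\Omega\cap\{\re z\le X\}$, and this point can be discarded. And an $n$-point column in $\Omega\cap\{\re z\le1\}$ has step $O(1/n)$, so we can pass to a subcolumn.

We choose $k$-point columns inductively, with counting measures $\mu_k$, steps $d_k$ and least real parts $x_k$. Let $\sigma_k$ be the measure of Lemma \ref{lem:spike} plus $\eta_ke^{-t}\mathbf 1_{(1/k,\infty)}dt$, where $0<\eta_k\le k^{-p'/q}$, and let $Z_k=\Lap\sigma_k$. The estimates of that lemma hold for $\sigma_k$. We shall find $c_k>0$ such that $\sum c_kZ_k$ converges on $(0,\infty)$ and
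\begin{equation}
\label{eq:glue}
c_jZ_j(p'x_k)\le2^{-j}k^{-p'/q}c_k\qquad(j\ne k).
\end{equation}
Then $\sigma=\sum c_k\sigma_k$ comes from a weight, and (F1)--(F4) give $\cT(\sigma,\mu_k)\lesssim c_k^{1/p'}$ and $\cE(\sigma,\mu_k)\gtrsim k^{1/(pq)}c_k^{1/p'}$, as required.

Assume that the choices have been made for indices below $k$. In case (i), put $c_k=\epsilon\, e^{-p'(2M+1)x_k/d_k}$, so that $c_k\|\sigma_k\|\le3\epsilon$. Fix $\epsilon\le2^{-k}$ so small that the inequalities \eqref{eq:glue} with $c_kZ_k$ on the left and an earlier index on the right hold. The earlier $\sigma_j$ are finite and vanish near $0$, so $Z_j$ decays exponentially. Thus $Z_j(p'x_k)/c_k\to0$ as $x_k,d_k\to\infty$, which gives the remaining inequalities.

In case (ii), first fix $c_k$ so large that $c_j\|\sigma_j\|\le2^{-j}k^{-p'/q}c_k$ for $j<k$. We have
\[
Z_k(s)\le2e^{-(s-p'x_k)/d_k}+\eta_k\qquad(s\ge p'x_k).
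\]
By taking $x_k$, $d_k$ and $\eta_k$ small, we can make $c_kZ_k$ as small as we wish at $1/k$ and at $p'x_1,\dots,p'x_{k-1}$. This gives \eqref{eq:glue} and the convergence.
\end{proof}

\section{Sectorial measures and general weights}
\label{sec:sectors}

Fix $0<\theta<\pi/2$. Let $\mu^\flat$ be the image of $\mu$ under $z\mapsto\re z$. For a diagonal system, passing to $\mu^\flat$ means discarding the imaginary parts of the eigenvalues. Put
\[
Q(s):=\sup_{b\ge0}P_s([b,b+1/s])=\sup_{b\ge0}\frac{\int_b^{b+1/s}e^{-st}w(t)^{1-p'}dt}{\int_0^\infty e^{-st}w(t)^{1-p'}dt}.
\]

\begin{theorem}
\label{thm:real}
For any weight the following are equivalent.
\begin{enumerate}
\item For all $\mu$ carried by $S(\theta)$, we have $\cE(\sigma,\mu)<\infty$ if and only if $\cE(\sigma,\mu^\flat)<\infty$.
\item $\inf_{s>0}Q(s)>0$.
\end{enumerate}
In this case $\cE$, $\cT$ and $\cB$ are comparable for measures carried by $S(\theta)$.
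\end{theorem}

\begin{proof}
Let $F(t)=\int_{-1}^1(1-|y|)e^{iyt}dy=(2\sin(t/2)/t)^2$. Integrating $F(s(t-b))$ against $P_s$ gives Esseen's inequality \cite{esseen},
\[
Q(s)\lesssim\frac1s\int_{-s}^s|\widehat P_s(y)|\,dy .
\]
Assume 2. Let $I=[s_0,s_1]$ be a cell, and average \eqref{eq:test} over $|\eta|\le(1+\tan\theta)s_1$. For $z\in S(\theta)\cap\Sigma_I$ we have $s_1/(2p)\le u_z\le s_1$, and $\im z-\eta$ runs through an interval containing $[-u_z,u_z]$. By the inequalities of Jensen and Esseen, the average of $|\widehat P_{u_z}(\im z-\eta)|^q$ is $\gtrsim(\inf Q)^q$. With Theorem \ref{thm:upper} this gives
\[
(\inf Q)\,\cB\lesssim\cT\le\cE\lesssim\cB .
\]
Since $\cB(\sigma,\mu)=\cB(\sigma,\mu^\flat)$, statement 1 follows.

Assume 1. By Lemma \ref{lem:uniform}, $\cE(\sigma,\mu^\flat)\le C\cE(\sigma,\mu)$ for all $\mu$ carried by $S(\theta)$. Given $s=p'x>0$, let $X=x\tan\theta$. Let $\mu$ be the probability measure $X^{-1}(1-|y|/X)\,dy$ on $\{x+iy:|y|<X\}$. Then $\mu^\flat=\delta_x$ and $\cE(\sigma,\mu^\flat)=Z(s)^{1/p'}$.

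If $\|f\|_{L^p(\sigma)}=1$, then $\Lap(f\sigma)(x+iy)=Z(s)^{1/p'}\widehat\lambda(y)$, where $\lambda=f\pi_s^{1/p'}\sigma$. By H\"older's inequality, $|\lambda|(U)\le P_s(U)^{1/p'}$ for every Borel set $U$. As $F(t)\lesssim(1+t^2)^{-1}$ and $X$ is comparable to $s$,
\[
\int|\widehat\lambda|^2d\mu\le\iint F\bigl(X(t-t')\bigr)\,d|\lambda|(t)\,d|\lambda|(t')\lesssim Q(s)^{1/p'} .
\]
Since $|\widehat\lambda|\le1$, we obtain $\cE(\sigma,\mu)\lesssim Q(s)^{1/(p'\max\{q,2\})}\cE(\sigma,\mu^\flat)$. Hence $Q$ is bounded below.
\end{proof}

We call $W$ \emph{doubling}, with constant $D\ge2$, if $W(2t)\le DW(t)$ for all $t>0$.

\begin{lemma}
\label{lem:doubling}
If $W$ is doubling with constant $D$, then $Z(s/2)\le DZ(s)$ and $s\,m(s)\le2\log D$. Conversely, if $s\,m(s)$ is bounded, then $W$ is doubling and $Z(s)$ is comparable to $W(1/s)$.
\end{lemma}

\begin{proof}
The formula $Z(s)=\int_0^\infty e^{-u}W(u/s)\,du$ gives $Z(s/2)\le DZ(s)$. By convexity, $\frac s2m(s)\le\psi(s/2)-\psi(s)\le\log D$.

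Suppose that $s\,m(s)\le C_0$, where $C_0\ge1$. Then $Z(s/\lambda)\le\lambda^{C_0}Z(s)$ for $\lambda\ge1$. Markov's inequality gives $P_s((0,2C_0/s))\ge1/2$, so
\[
e^{-1}W(1/s)\le Z(s)\le2W(2C_0/s).
\]
Therefore $W(2t)\le eZ(1/(2t))\le e(4C_0)^{C_0}Z(2C_0/t)\le2e(4C_0)^{C_0}W(t)$, and the comparability follows as well.
\end{proof}

In the next theorem, the implication from 1 to 2 is the sectorial counterpart of Bloom's result \cite{bloom}. The converse shows that no box condition, with any gauge, works for any other weight.

\begin{theorem}
\label{thm:box}
For any weight the following are equivalent.
\begin{enumerate}
\item $W$ is doubling.
\item There is a function $h:(0,\infty)\to(0,\infty)$ such that, for all $\mu$ carried by $S(\theta)$, we have $\cE(\sigma,\mu)<\infty$ if and only if $\sup_{x>0}\mu(\Delta_x)/h(x)<\infty$.
\end{enumerate}
In this case one may take $h(x)=W(1/x)^{-q/p'}$.
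\end{theorem}

\begin{proof}
Assume 1. Applying (F5) to the restrictions of $\sigma$ to $(0,x^{-1}\cot\theta)$ and of $\mu$ to $\Delta_x$ gives
\[
\cE\gtrsim W(x^{-1}\cot\theta)^{1/p'}\mu(\Delta_x)^{1/q},
\]
so the box condition is necessary. On a cell $I=[s_0,s_1]$ with midpoint $v\ge s_1/2$,
\[
\psi(s_0)-\psi(s_1)=2\bigl(\ell_I(v)-\psi(s_1)\bigr)\le2\bigl(1+\psi(s_1/2)-\psi(s_1)\bigr)\le2+2\log D .
\]
Hence $\cB^q\le C\sup_xZ(p'x)^{q/p'}\mu(\Delta_x)$. Sufficiency follows from Theorem \ref{thm:upper} and Lemma \ref{lem:doubling}.

Assume 2. By Lemma \ref{lem:uniform}, $\sup_x\mu(\Delta_x)/h(x)\le C\cE(\sigma,\mu)^q$. Taking $\mu=\delta_x$ gives $Z(p'x)^{-q/p'}\le Ch(x)$. Let now $\mu$ be the Stieltjes measure on $(0,\infty)$ of the increasing function $Z(p'x)^{-q/p'}$. It satisfies the box condition, so $\cE<\infty$. Proposition \ref{prop:cover} with $n=1$ then gives $\cB<\infty$. But
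\[
\int_{\Sigma_I}Z(p'\re z)^{q/p'}d\mu=\frac q{p'}\bigl(\psi(s_0)-\psi(s_1)\bigr)\ge\frac q{p'}\,|I|\,m(s_1).
\]
So $|I|\,m(s_1)\le C_1$ on all cells, for some $C_1$. By \eqref{eq:defect}, $m(s_0)\ge(1+1/C_1)\,m(s_1)$ on full cells.

We finish with the argument of Borel's growth lemma. Starting from any $s>0$, lay consecutive full cells to the left for as long as possible. The $k$-th of them, counting from $0$, has length at most $C_1(1+1/C_1)^{-k}/m(s)$. If the process never stops, then $m\to\infty$ along the endpoints, so they tend to $0$. If it stops at $s'$, then every $[u,s']$ is a cell, so the remaining length $s'$ obeys the next bound in the sequence. In both cases summation gives $s\le C_1(C_1+1)/m(s)$. By Lemma \ref{lem:doubling}, $W$ is doubling.
\end{proof}

We come to the main counterexample.

\begin{theorem}
\label{thm:log}
Let $\alpha<p-1$.
\begin{enumerate}
\item If $W$ is doubling with constant $D$, then $K(w,S(\theta))\lesssim(\log D)^{1/(rq)}$. For $H\ge2$,
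\[
(\log H)^{1/(pq)}\lesssim\sup_{t^\alpha\le w\le Ht^\alpha}K(w,S(\theta))\lesssim(\log H)^{1/(rq)} .
\]
For $p\le2$ these two bounds agree.
\item Let $\varphi:(0,\infty)\to[1,\infty)$ satisfy $\varphi(t)\to\infty$ as $t\to0$. There are a constant $C$, a weight with
\[
t^\alpha\le w(t)\le C\varphi(t)\,t^\alpha\qquad(t>0),
\]
and a measure $\mu$ on a sequence tending to infinity in $S(\theta)$, such that $\cT(\sigma,\mu)<\infty$ and $\cE(\sigma,\mu)=\infty$. If $\alpha\le0$, then $w$ can be taken non-increasing.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\gamma=1-\alpha/(p-1)>0$, so that the weight $t^\alpha$ corresponds to $d\sigma=t^{\gamma-1}dt$.

\emph{Upper bounds.} By \eqref{eq:defect} and Lemma \ref{lem:doubling}, a full cell $I=[s_0,s_1]$ satisfies $s_0\le2|I|\log D$. So $|\im z|\lesssim|I|\log D$ on $S(\theta)\cap\Sigma_I$, and Proposition \ref{prop:cover} applies with $n\lesssim\log D$. If $t^\alpha\le w\le Ht^\alpha$, one can take $D=2^{\gamma+1}H^{p'-1}$.

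\emph{The building block.} Let $d=n^{-1}\tan\theta$, and let $\mu_n$ be the counting measure of the column $\{1+ijd:0\le j<n\}\subset S(\theta)$. Let $\nu_n$ be the measure of Lemma \ref{lem:spike} with $\varepsilon=1/(2n)$. It is carried by $[1/d,(2M+1)/d]$, and $1<\|\nu_n\|\le e^{Cn}$. Let $g(t)=0$ for $t\le0$, and for $t>0$ let
\[
g(t)=t^{\gamma-1}\quad\text{if }\gamma\ge1,\qquad g(t)=(1+t)^{\gamma-1}\quad\text{if }\gamma<1 .
\]
Define $\rho_n:=g*\nu_n$. We claim that
\begin{equation}
\label{eq:block}
\cT(\rho_n,\mu_n)\lesssim1,\qquad\cE(\rho_n,\mu_n)\gtrsim n^{1/(pq)} .
\end{equation}
The first estimate follows from Lemma \ref{lem:spike}, because $\Lap\rho_n=\Lap g\cdot\Lap\nu_n$ and, by H\"older's inequality,
\[
|\Lap g(z+a)|\le\Lap g(p')^{1/p'}\,\Lap g(p\re a)^{1/p}\qquad(\re z=1).
\]
For the second, $\nu_n\ge n^{-1/q}e^{p't}\chi$, where $\chi$ is a probability measure on an interval of length $2\varepsilon/d=\cot\theta$. Hence $\rho_n\ge e^{p't}\lambda$, where
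\[
\lambda=n^{-1/q}\bigl(e^{-p't}g\mathbf 1_{(0,\cot\theta)}\bigr)*\chi .
\]
This measure has mass $\gtrsim n^{-1/q}$ and lives on an interval of length $2\cot\theta$. The column lies on $\re z=1$ and has $|\im z|<\tan\theta$, so (F5), with a strip of width zero, proves the claim.

Write $\rho_n(t)=\omega_n(t)t^{\gamma-1}$. The function $\omega_n$ vanishes near $0$ and tends to $\|\nu_n\|$ at infinity, so $\omega_n\ge1$ on some half-line $[T_n,\infty)$. If $\gamma\ge1$, that is $\alpha\le0$, then
\[
\omega_n(t)=\int_{\tau<t}(1-\tau/t)^{\gamma-1}d\nu_n(\tau)
\]
is non-decreasing and at most $\|\nu_n\|$. If $\gamma<1$, then $g(t-\tau)t^{1-\gamma}\le1+\tau$. In both cases $V_n:=\sup\omega_n\le e^{Cn}$, with a new constant $C$.

\emph{The lower bound in 1.} By (F2)--(F4), the estimates \eqref{eq:block} remain true for $d\sigma=(n^{-p'/q}+\omega_n(t))t^{\gamma-1}dt$. A constant multiple of the corresponding weight lies between $t^\alpha$ and $e^{C'n}t^\alpha$, and has $K\gtrsim n^{1/(pq)}$. Take $n=\lfloor(\log H)/C'\rfloor$. If this is zero, use $K\ge1$ instead.

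\emph{Proof of 2.} Choose $c_k>0$ such that
\[
\sum_jc_jV_j\le1,\qquad\sum_{j>k}c_jV_j\le k^{-p'/q}c_k\quad(k\ge1).
\]
Let $d\sigma_k=\omega_k(x_kt)t^{\gamma-1}dt$ and $Z_k=\Lap\sigma_k$. Here $x_k\uparrow\infty$ is chosen inductively, so fast that $t_k:=T_k/x_k$ decreases to $0$ and
\[
\sum_{j<k}c_jZ_j(p'x_k)\le k^{-p'/q}c_kx_k^{-\gamma},\qquad
\varphi^{1-p'}\le c_{k+1}\ \text{ on }(0,t_k].
\]
This is possible because each $Z_j$ decays exponentially. Define
\[
\omega(t):=\sum_kc_k\omega_k(x_kt),\qquad w(t):=t^\alpha\omega(t)^{1-p},
\]
so that $\sigma=\sum c_k\sigma_k$. We have $\omega\le1$ everywhere, $\omega\ge c_1$ on $[t_1,\infty)$, and $\omega\ge c_{k+1}\ge\varphi^{1-p'}$ on $[t_{k+1},t_k]$. This gives the stated bounds on $w$, and $w$ is non-increasing if $\alpha\le0$.

Let $\mu_k'$ be the image of $\mu_k$ under $z\mapsto x_kz$, multiplied by $(x_k^\gamma/c_k)^{q/p'}$. By dilation, the pair $(c_k\sigma_k,\mu_k')$ has the same constants $\cE$ and $\cT$ as $(\rho_k,\mu_k)$. Since $Z_j(s)\le V_j\Gamma(\gamma)s^{-\gamma}$, our choices give
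\[
\sum_{j\ne k}c_jZ_j(p'x_k)\lesssim k^{-p'/q}c_kx_k^{-\gamma}.
\]
So (F2)--(F4) and \eqref{eq:block} yield $\cT(\sigma,\mu_k')\lesssim1$ and $\cE(\sigma,\mu_k')\gtrsim k^{1/(pq)}$. It remains to take $\mu=\sum a_k\mu_k'$, where $a_k\ge0$, $\sum a_k<\infty$ and $\sup a_kk^{1/p}=\infty$.
\end{proof}

\begin{remark}
If $\alpha>-1$, then $\gamma<p'$, and by increasing the $x_k$ we can ensure that $\int|z|^{-q}d\mu<\infty$. Then $\mu$ comes from a control operator with $A^{-1}B$ bounded, for an exponentially stable analytic diagonal semigroup. So when $p=q=2$, testing on reproducing kernels does not decide weighted admissibility even for normal analytic semigroups. The weight may be non-increasing, bounded below, and as mildly singular at $0$ as we please. By contrast, every non-decreasing weight has $W(2t)\le2W(t)$, so Theorem \ref{thm:box} applies to it.
\end{remark}

\begin{example}
The class of weights in Theorem \ref{thm:real} is strictly larger than that in Theorem \ref{thm:box}. Let
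\[
w^{1-p'}=\sum_{k\ge0}2^{-k^2}\mathbf 1_{(2^{-k},\infty)} .
\]
Then $W$ vanishes at $0$ faster than every power, so it is not doubling. The measure $P_s$ is a mixture of translates of the exponential distribution of rate $s$, with coefficients proportional to $a_k=2^{-k^2}\exp(-2^{-k}s)$. Since $a_{k-1}a_{k+1}\le a_k^2/4$, we have $\sum a_k\lesssim\max a_k$, and so $\inf Q>0$. For this weight, admissibility of a sectorial diagonal system does not depend on the imaginary parts of the eigenvalues, but no box condition describes it.
\end{example}

\begin{example}
Let $-\lambda_n=n^2+in^\rho$, where $n\ge1$ and $\rho\ge0$. If $\rho\le2$, these points lie on a Lipschitz graph. By Theorem \ref{thm:columns}, for every weight, $B$ is then $L^p_w$-admissible if and only if
\[
\sup_{a\in\Cp}\ Z(p\re a)^{-q/p}\sum_n|b_nZ(a-\lambda_n)|^q<\infty .
\]
If $\rho>2$, then for fixed $k$ and large $L$ the points with $L\le n<L+k$ form a column of step $L^{\rho-1}$. By Theorem \ref{thm:sets}, the criterion fails for some weight and some sequence $(b_n)$.
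\end{example}

\begin{remark}
For $p>2$ we have not determined the exact power of $\log H$ in Theorem \ref{thm:log}, which lies between $1/(pq)$ and $1/(2q)$. The characterisations in Theorems \ref{thm:sets}, \ref{thm:real} and \ref{thm:box}, and the counterexample in Theorem \ref{thm:log}, hold in the whole range $1<p\le q<\infty$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bloom} S. Bloom, Hardy integral estimates for the Laplace transform, \emph{Proc. Amer. Math. Soc.} 116 (1992), 417--426.

\bibitem{esseen} C.-G. Esseen, On the Kolmogorov--Rogozin inequality for the concentration function, \emph{Z. Wahrsch. Verw. Gebiete} 5 (1966), 210--216.

\bibitem{haak2010} B. H. Haak, On the Carleson measure criterion in linear systems theory, \emph{Complex Anal. Oper. Theory} 4 (2010), 281--299.

\bibitem{haak2005} B. H. Haak and C. Le Merdy, $\alpha$-admissibility of observation and control operators, \emph{Houston J. Math.} 31 (2005), 1153--1167.

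\bibitem{hambrook} K. Hambrook and I. {\L}aba, On the sharpness of Mockenhaupt's restriction theorem, \emph{Geom. Funct. Anal.} 23 (2013), 1262--1277.

\bibitem{jacob2013} B. Jacob, J. R. Partington and S. Pott, On Laplace--Carleson embedding theorems, \emph{J. Funct. Anal.} 264 (2013), 783--814.

\bibitem{jacob2014} B. Jacob, J. R. Partington and S. Pott, Applications of Laplace--Carleson embeddings to admissibility and controllability, \emph{SIAM J. Control Optim.} 52 (2014), 1299--1313.

\bibitem{kucik} A. S. Kucik, Laplace--Carleson embeddings and weighted infinite-time admissibility, arXiv:1606.05479.

\bibitem{rako} Y. Rakotondratsimba, Weighted inequalities for the Laplace transform, \emph{SUT J. Math.} 34 (1998), 37--48.

\bibitem{rudin} W. Rudin, Some theorems on Fourier coefficients, \emph{Proc. Amer. Math. Soc.} 10 (1959), 855--859.

\bibitem{rydhe} E. Rydhe, On Laplace--Carleson embeddings, and $L^p$-mapping properties of the Fourier transform, arXiv:1907.11583.

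\bibitem{tomas} P. A. Tomas, A restriction theorem for the Fourier transform, \emph{Bull. Amer. Math. Soc.} 81 (1975), 477--478.

\bibitem{wynn} A. Wynn, Counterexamples to the discrete and continuous weighted Weiss conjectures, arXiv:0904.3831.

\end{thebibliography}

\end{document}
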